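# Two-Sample Tests for Random Graphs with Dependent Edges in $L_r$ Norm: Optimality for Every $r$ and Every Error Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

We observe $m$ graphs on $n$ labelled vertices from each of two distributions, with edge-probability matrices $P$ and $Q$, and test $P=Q$ against $\|P-Q\|_r\ge\varepsilon$. For independent edges, fixed $r\ge2$ and fixed error probability, the optimal sample size is known to be of order $n^{2/r}/\varepsilon^2$. This paper removes all three restrictions. We assume only that the covariance matrix of the edge indicators has eigenvalues at most $\lambda$, where $1\le\lambda\le\binom n2$. For $2\le r\le\infty$, error probability $e^{-t}$ and $\varepsilon$ below an absolute constant, the optimal sample size is
$$\frac{\min\{r,\log n\}\,\big(n^2\min\{\lambda t,n^2\}\big)^{1/r}+\lambda^{2/r}\,t}{\varepsilon^2},$$
up to absolute constants. For $\lambda=1$ the lower bound uses independent edges, so independence gives no advantage over a covariance bound. For fixed $r$ we also determine the sample complexity at larger separations, where dependence does have a cost.

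## 1 INTRODUCTION

Many studies record one network per subject on a common vertex set and ask whether two groups of subjects differ. The minimax theory for this question has mostly been developed in the inhomogeneous Erdős–Rényi model $\mathrm{IER}(P)$, where edges appear independently with probabilities given by a matrix $P$. Independence is a strong requirement. It fails, for instance, when the vertices carry unobserved features that vary between subjects. We replace it by a condition on second moments. Throughout, $n\ge3$ and $N=\binom n2$.

**Definition 1.1.** Let $A(G)\in\{0,1\}^N$ be the vector of edge indicators of a graph $G$ on $[n]$. For $1\le\lambda\le N$, the class $\mathcal G(\lambda)$ consists of all distributions of $G$ with $\operatorname{Cov}(A(G))\preceq\lambda\,\mathrm{Id}$.

Every IER model belongs to $\mathcal G(1)$. Let $G_1,\dots,G_m\sim\mu$ and $H_1,\dots,H_m\sim\nu$ be independent, where $\mu,\nu\in\mathcal G(\lambda)$ are unknown and have expected adjacency matrices $P,Q$. We test
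$$H_0:P=Q\qquad\text{versus}\qquad H_1:\|P-Q\|_r\ge\varepsilon,\tag{1}$$
where $\|\cdot\|_r$ is the entrywise norm. The two dependence structures may differ even under $H_0$.

For IER graphs, Ghoshdastidar et al. [7] solved the case $r=2$. Chatterjee, Saha, Dan and Bhattacharya [3] proved that the optimal sample complexity is $n^{2/r}/\varepsilon^2$ for integers $r\ge2$, and $n^{4/r-1}/\varepsilon^2$ for $1\le r<2$. They determined it up to a factor $\log n$ for $r=\infty$. Dan [5] recently proved their conjecture that the first formula holds for all real $r>2$. His theorem concerns fixed $r$ and does not track the error probability. He names dependent edges, latent sampling and growing $r$ as outside its scope.

We determine the sample complexity of (1) jointly in $n,r,\varepsilon,\lambda$ and the error probability. Our subject is the range $r>2$, where the relevant statistics have degree higher than two. The range $r\le2$ is included because the same test covers it.

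### 1.1 Summary of Results

#### 1.1.1 Optimal Sample Complexities

A test $\phi$ takes the value 1 when it rejects $H_0$. Its risk is
$$\mathcal R(\phi)=\sup_{H_0}\mathbb P(\phi=1)+\sup_{H_1}\mathbb P(\phi=0),$$
with both suprema taken over $\mu,\nu\in\mathcal G(\lambda)$.

**Definition 1.2.** For $0<\delta<1/4$, the *optimal sample complexity* $m^*$ is the least $m\ge1$ for which some test has risk at most $\delta$. A sequence of tests is *asymptotically powerful* if its risk tends to 0, and *asymptotically powerless* if its risk is at least $1-o(1)$.

Put $t=\log(1/\delta)$ and $s=\max\{2,\min\{r,\log n\}\}$. Define
$$V_r(\lambda,t)=\begin{cases}s\,\big(N\min\{\lambda t,N\}\big)^{1/r}+\lambda^{2/r}t,&2\le r\le\infty,\\ N^{2/r-1}\,V_2(\lambda,t),&1\le r<2,\end{cases}$$
$$M=\frac{V_r(\lambda,t)}{\varepsilon^2},\qquad m_0=\frac{t}{\log(1+t/M)}.$$
Note that $M\le m_0\le M+t$. Our two main results are these.

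- If $M$ exceeds a constant multiple of $s+t$, then $m^*\asymp M$ with absolute constants (Theorem 2.1). This covers every $\varepsilon$ below an absolute constant.
- For fixed $r<\infty$ and all $\varepsilon$ up to a constant multiple of the largest possible separation, $m^*$ is of order $1+m_0$ (Theorem 2.2).

#### 1.1.2 Asymptotic Thresholds and Examples

For fixed $r\ge2$, the threshold between powerless and powerful tests is $(n^2\lambda)^{1/r}/\varepsilon^2$ (Corollary 3.1). Hence the rate of [3, 5] remains valid for pairwise independent or negatively correlated edges. For models with latent vertex variables the optimal rate is $n^{3/r}/\varepsilon^2$ (Corollary 3.2).

### 1.2 Related Work on Testing High-Dimensional Means

Minimax testing in $\ell_r$ norms for Gaussian sequences is treated by Ingster and Suslina [9]. Local goodness-of-fit rates for counts were obtained for $r\le2$ in [4] and for $r=\infty$ in [11]. Sharp dependence on the error probability for discrete distributions was obtained in [6]. For dependent coordinates, [8, 18] prove limit theorems for $\ell_r$-type U-statistics. Blanchard and Fermanian [1] give nonasymptotic Euclidean bounds for Gaussian or bounded data with unknown covariance.

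Our proofs use several existing ideas. Products over independent subsamples come from [3], and the combination of two degrees from [5]. Batching, analysed by symmetrization and contraction, comes from median-of-means estimation [13, 14]; see [10] for U-statistics. Searching for a large part of the sample whose subsets all behave well is an idea from robust statistics [2, 15]. The random alternatives in our lower bounds adapt those of [3, 9].

The main new ingredient is Proposition A.4. It bounds trimmed products of any degree, uniformly over subsamples, under a covariance assumption alone.

### 1.3 Asymptotic Notation

The letters $c,C$ denote positive absolute constants. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$. A subscript $r$ allows the constant to depend on $r$. For sequences, $a\ll b$ means $a/b\to0$. Products and powers of vectors are taken coordinatewise.

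### 1.4 Organization

Section 2 defines the test and states the main theorems. Section 3 gives their asymptotic consequences and examples. The proofs are in the supplementary materials, after the references.

## 2 OPTIMAL SAMPLE COMPLEXITIES

For even $r$, the statistic of [3] splits the sample into $r$ parts, multiplies the $r$ estimated differences at each edge, and sums over edges. Under dependence, a few unusual graphs can dominate this sum. Our test may therefore discard a small fraction of the data. It also leaves the edges with the largest estimated differences out of the sum and controls them by a separate condition.

Let $k$ be the smallest even integer with $k\ge s$, and set
$$g=2k,\qquad q=\big\lfloor(1+t/M)^{1/128}\big\rfloor+1,\qquad B=96+\Big\lceil\frac{64t}{g\log q}\Big\rceil,$$
$$D=\min\{N,\lceil\lambda B\rceil\},\qquad R=\sqrt{ND},\qquad \tau=36q^2.$$
Assume $m\ge gB$. Form disjoint *batches* of $L=\lfloor m/(gB)\rfloor$ sample indices, labelled by $\Omega=[g]\times[B]$. The batches with first label $\ell$ make up *group* $\ell$. For $(\ell,b)\in\Omega$ and $F\subseteq\Omega$, put
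$$X_{\ell b}=\frac1{\sqrt{2L}}\sum_{i\in\text{batch }(\ell,b)}\big(A(G_i)-A(H_i)\big),\qquad Y_\ell(F)=\frac1{\sqrt B}\sum_{b:(\ell,b)\in F}X_{\ell b}.$$
Let $Y(F)$ be the $g\times N$ matrix with rows $Y_\ell(F)$.

For a $g\times N$ matrix $x$, define $\rho(x)\in\mathbb R^N$ by $\rho(x)_e=(g^{-1}\sum_\ell x_{\ell e}^2)^{1/2}$. For a vector $v\in\mathbb R^N$, let $\operatorname{top}(v)$ index its $D$ largest coordinates in absolute value, with ties broken in a fixed order. Finally, let
$$\mathcal K=\Big\{y+z\in\mathbb R^N:\ \sum_e|y_e|^{4g}\le N,\ \ \|z\|_2^2\le\lambda B,\ \ \|z\|_\infty^2\le B\Big\}.$$

Call $I\subseteq\Omega$ *quiet* if, for every $F\subseteq I$ and every nonempty $U\subseteq[g]$,
$$\rho(Y(F))\in\tau\mathcal K\qquad\text{and}\qquad\Big|\sum_{e\notin\operatorname{top}(\rho(Y(F)))}\ \prod_{\ell\in U}Y_{\ell e}(F)\Big|\le\tau^{2g}R.\tag{2}$$
The test $\phi^*$ accepts $H_0$ exactly when some quiet set contains at least $7/8$ of the batches.

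**Theorem 2.1.** *There are absolute constants $c,C>0$ with the following property. Let $1\le r\le\infty$, $1\le\lambda\le N$ and $0<\delta<1/4$. Suppose $M\ge C(s+t)$, which holds whenever $\varepsilon\le c$.*

*(a) If $m\ge CM$, then $\mathcal R(\phi^*)\le\delta$.*

*(b) If $m\le cM$, every test has risk greater than $\delta$. For $\lambda=1$, this remains true when $\mu,\nu$ are restricted to IER models.*

The upper bound is proved in Section A. We expose the groups one at a time. From each we remove a few batches, so that the products are controlled simultaneously over all remaining subsamples. The lower bound is proved in Section B, using graphs whose edges appear together in blocks of size at most $\lambda$.

**Remark 2.1.** Take $\lambda=1$, $\varepsilon\le c$ and a fixed $r\ge2$. A majority vote over independent runs of the tests in [3, 5] uses order $n^{2/r}t/\varepsilon^2$ graphs. Theorem 2.1 shows that the optimal number is
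$$\frac{n^{2/r}t^{1/r}+t}{\varepsilon^2},$$
both for IER graphs and for all of $\mathcal G(1)$. If instead $\delta$ is fixed and $r\ge2$ may grow with $n$, the optimal number is $\min\{r,\log n\}\,n^{2/r}/\varepsilon^2$. At $r=\infty$ this confirms that the logarithm in [3, Theorem 2.4] is necessary.

The next theorem covers larger separations, for which fewer than $\log(1/\delta)$ graphs may suffice.

**Theorem 2.2.** *Let $1\le r\le\infty$, $1\le\lambda\le N$, $0<\delta<1/4$ and $\varepsilon>0$.*

*(a) If $m\ge C(s+m_0)$, then $\mathcal R(\phi^*)\le\delta$.*

*(b) If $r<\infty$ and $\varepsilon\le cn^{2/r}$, then $m^*\gtrsim_r m_0$. Consequently,*
$$m^*\asymp_r1+\frac{t}{\log(1+t/M)}.$$

**Remark 2.2.** In this range dependence has a cost. Take $r=2$, $\varepsilon=cn$ and $t=n^2$. Over $\mathcal G(1)$, Theorem 2.2 gives $m^*\asymp n^2/\log n$. For IER graphs, Hoeffding's inequality shows that the test of [3] has risk $e^{-\Omega(n^2)}$ at $m=2$. A bounded number of repetitions therefore suffices.

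**Remark 2.3.** The test of [3] does not attain Theorem 2.1, even for $\lambda=1$. Fix an even $r$ and $\varepsilon\le1/2$. With $K=m/r$, that test rejects when its statistic $T$ is at least $(K\varepsilon)^r/4$.

Let $\mu=\nu$ produce the complete graph and the empty graph with probability $1/(2N)$ each, and $\mathrm{ER}(n,1/2)$ otherwise. Then $\mu\in\mathcal G(1)$. Put $j=\lceil2K\varepsilon N^{-1/r}\rceil$. With probability at least $(2N)^{-rj}$, the first $j$ graphs $G_i$ in each of the $r$ parts are complete. Given this event, $\mathbb ET=N(j/2)^r\ge(K\varepsilon)^r$, while $|T|\le NK^r$. The Type I error is thus at least $\varepsilon^r(2N)^{-rj-1}$. For $t\gg\log n$, that test needs at least order $n^{2/r}t/\log n$ graphs.

**Remark 2.4.** The test $\phi^*$ requires the bound $\lambda$, and its constants are too large for direct practical use. It checks $e^{O(s+t)}$ instances of (2), each consisting of a sum and a convex feasibility problem. This count is polynomial in $n$ and $1/\delta$. We do not obtain a running time polynomial in $\log(1/\delta)$.

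## 3 ASYMPTOTIC PROPERTIES

We first give the result in the asymptotic form used in [3, Theorem 2.1]. Here $m,\lambda,\varepsilon$ may depend on $n$.

**Corollary 3.1.** *Fix a real $r\ge2$.*

*(a) If $m\gg(n^2\lambda)^{1/r}/\varepsilon^2$ and $m\ge Cr$, then $\phi^*$, for a suitable sequence $\delta\to0$, is asymptotically powerful over $\mathcal G(\lambda)$.*

*(b) If $m\ll(n^2\lambda)^{1/r}/\varepsilon^2$, every sequence of tests is asymptotically powerless.*

The class $\mathcal G(1)$ contains every distribution whose distinct edges have nonpositive covariances. Indeed, write the covariance matrix as $\Sigma=\Sigma_0-O$, with $\Sigma_0$ its diagonal part and $O$ entrywise nonnegative. Since $\Sigma\succeq0$,
$$v^\top\Sigma v\le v^\top\Sigma_0v+|v|^\top O|v|\le2v^\top\Sigma_0v\le\|v\|_2^2/2.$$
Examples include graphs with pairwise independent edges and weighted random spanning trees.

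Next, call a distribution a *latent-variable model* if $A_{ij}=f_{ij}(\xi_i,\xi_j,\xi_{ij})$, where the $f_{ij}$ are arbitrary measurable functions and the variables $\xi_i,\xi_{ij}$ are independent. These variables are drawn afresh for each graph. This includes graphon models and random dot product graphs with independent random positions.

**Corollary 3.2.** *For $\varepsilon\le c$, the optimal sample complexity over latent-variable models is $\asymp V_r(n,t)/\varepsilon^2$. For fixed $r$ and $\delta$, it is of order $n^{3/r}/\varepsilon^2$ when $2\le r<\infty$, and $n^{4/r-1/2}/\varepsilon^2$ when $1\le r<2$.*

Both corollaries are proved in Section C.

# Supplementary Materials

Write $\Delta=\mathbb EA(G_1)-\mathbb EA(H_1)$, so that $\|P-Q\|_r=2^{1/r}\|\Delta\|_r$. We will use
$$\|\Delta\|_r\lesssim N^{1/r-1/s}\|\Delta\|_s,\qquad V_r\asymp N^{2/r-2/s}V_s.\tag{3}$$
For $r<2$, these follow from Hölder's inequality and the definition of $V_r$. For $r\ge2$, either $r=s$, or $r>s$ and $N^{1/s}\le e^2$. In both cases $\|\cdot\|_r\asymp\|\cdot\|_s$ and $V_r\asymp V_s$.

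## A PROOFS OF THE UPPER BOUNDS

Put $Z_{\ell b}=X_{\ell b}-\mathbb EX_{\ell b}$. These vectors are i.i.d., and their covariance $\Sigma$ satisfies $\Sigma\preceq\lambda\,\mathrm{Id}$ and $\Sigma_{ee}\le1$. Define $S(F)$ like $Y(F)$, with $Z$ in place of $X$. Then
$$Y_\ell(F)=\alpha_\ell\theta+S_\ell(F),\qquad\theta=\sqrt{BL/2}\,\Delta,\tag{4}$$
where $\alpha_\ell$ is the fraction of group $\ell$ contained in $F$.

Let $W$ be a $g\times N$ matrix, independent of the data, with independent rows distributed as $B^{-1/2}\sum_b\zeta_bZ_{1b}$. Here the $\zeta_b$ are independent uniform signs. Each row $W_\ell$ is centred and has covariance $\Sigma$. Hoeffding's inequality, conditionally on the signs, gives $\mathbb P(|W_{\ell e}|>x)\le2e^{-2x^2}$. Integrating this bound,
$$\mathbb EW_{\ell e}^4\le1,\qquad\mathbb E\exp(W_{\ell e}^2)\le3.\tag{5}$$

### A.1 Three Lemmas

**Lemma A.1.** *Let $(Z_i)_{i\in T}$ be finitely many i.i.d. variables with finite support. For $I\subseteq T$, let $\Phi(I)\ge0$ be a function of $(Z_i)_{i\in I}$. Suppose $\Phi$ is nondecreasing in $I$ and subadditive over disjoint unions. For every integer $q\ge2$ there is a random $I\subseteq T$ such that*
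$$\Phi(I)\le q^2\,\mathbb E\Phi(T)\quad\text{always},\qquad\mathbb E\,q^{|T\setminus I|}\le4.$$

*Proof.* For a set $E$ of outcomes, let
$$f(z)=\min_{y^1,\dots,y^q\in E}\big|\{i:z_i\notin\{y_i^1,\dots,y_i^q\}\}\big|.$$
Talagrand's inequality [16, Theorem 3.1.1] states that $\mathbb Eq^{f}\le\mathbb P(E)^{-q}$. Take $E=\{\Phi(T)\le q\,\mathbb E\Phi(T)\}$. By Markov's inequality, $\mathbb P(E)^{-q}\le(1-1/q)^{-q}\le4$.

Choose minimizing points $y^1,\dots,y^q$. Let $I$ be the set of coordinates at which $z$ agrees with at least one of them, so that $|T\setminus I|=f(z)$. Partition $I$ into $q$ sets, with $z=y^j$ on the $j$th. By monotonicity, $\Phi$ is at most $q\,\mathbb E\Phi(T)$ on each of these sets. Subadditivity completes the proof. ∎

**Lemma A.2.** *Let $Z_i$ be finitely many independent centred vectors with covariance $\Sigma$. For any bounded set of tuples $v=(v_i)$,*
$$\mathbb E\sup_v\sum_i|\langle Z_i,v_i\rangle|\le\sup_v\sum_i(v_i^\top\Sigma v_i)^{1/2}+2\,\mathbb E\sup_v\sum_i\zeta_i\langle Z_i,v_i\rangle.$$

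*Proof.* The expectation of the $i$th summand is at most $(v_i^\top\Sigma v_i)^{1/2}$. By symmetrization, the expected supremum of the centred sum is at most $2\,\mathbb E\sup_v\sum_i\zeta_i|\langle Z_i,v_i\rangle|$. The contraction principle [12, Chapter 4] states that $\mathbb E\sup_x\sum_i\zeta_if(x_i)\le\mathbb E\sup_x\sum_i\zeta_ix_i$ for 1-Lipschitz $f$ and $x$ ranging over a bounded set. Apply it with $f=|\cdot|$, conditionally on the $Z_i$. ∎

**Lemma A.3.** *Let $\gamma\ge1$ and $v\in\gamma\mathcal K$. Then*
$$\sum_{e\notin\operatorname{top}(v)}(1+|v_e|)^{4g}\le(3\gamma)^{4g}N.\tag{6}$$
*Moreover, every set $J$ of at most $3D$ edges satisfies*
$$\|v1_J\|_s\le\gamma\big((2R)^{1/s}+\lambda^{1/s}\sqrt B\big).\tag{7}$$

*Proof.* Write $v=\gamma(y+z)$ as in the definition of $\mathcal K$. If $D=N$, the sum in (6) is empty. Otherwise $D\ge\lambda B$, so $|z_e|\le1$ outside $\operatorname{top}(z)$. For these $e$ we have $1+|v_e|\le\gamma(2+|y_e|)$. Minkowski's inequality gives (6) with $\operatorname{top}(z)$ in place of $\operatorname{top}(v)$. Removing $\operatorname{top}(v)$ instead can only decrease the sum.

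For (7), the inequality $2s\le4g$ gives $\sum_e|y_e|^{2s}\le N$. Hence $\|y1_J\|_s^s\le\sqrt{3DN}\le2R$. Also $\|z\|_s^s\le\|z\|_2^2\|z\|_\infty^{s-2}\le\lambda B^{s/2}$. ∎

Put $\Gamma=(3\tau)^g$. The arithmetic–geometric mean inequality gives $\prod_\ell(1+x_{\ell e}^2)\le(1+\rho(x)_e^2)^g$. Together with (6), this yields
$$\rho(x)\in\tau\mathcal K\quad\Longrightarrow\quad\sum_{e\notin\operatorname{top}(\rho(x))}\ \prod_{\ell=1}^g(1+x_{\ell e}^2)^2\le\Gamma^4N.\tag{8}$$

### A.2 A Uniform Bound for Trimmed Products

**Proposition A.4.** *Fix a nonempty set $\mathcal A$ of at most $g$ vectors with $\|a\|_4^4\le N$. With probability at least $1-q^{-gB/32}$, there is a set $I\subseteq\Omega$ with $|I|\ge\frac78gB$ such that every $F\subseteq I$ has the following properties.*

*(i) $\rho(S(F))\in\tau\mathcal K$.*

*(ii) For all $a\in\mathcal A$, all nonempty $U\subseteq[g]$, and all $J\supseteq\operatorname{top}(\rho(S(F)))$ with $|J|\le3D$,*
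$$\Big|\sum_{e\notin J}a_e\prod_{\ell\in U}S_{\ell e}(F)\Big|\le\tau^{2g}R.$$

*Proof.* **Step 1: property (i).** The set $\mathcal K$ is a convex body. It is preserved by changing the signs of coordinates and by decreasing their absolute values. Hence
$$\|x\|_*=\inf\{\gamma>0:\rho(x)\in\gamma\mathcal K\}$$
is a norm on $g\times N$ matrices. Let $\mathcal V$ be its dual unit ball, and define
$$\Phi(I)=\sup_{v\in\mathcal V}B^{-1/2}\sum_{(\ell,b)\in I}|\langle Z_{\ell b},v_\ell\rangle|.$$
Then $\|S(F)\|_*\le\Phi(I)$ for all $F\subseteq I$.

Fix $v\in\mathcal V$ with $\omega^2:=\sum_\ell v_\ell^\top\Sigma v_\ell>0$. Let $z$ have rows $z_\ell=\sqrt{gB}\,\Sigma v_\ell/\omega$. We have
$$\|\Sigma v_\ell\|_2^2\le\lambda\, v_\ell^\top\Sigma v_\ell,\qquad(\Sigma v_\ell)_e^2\le\Sigma_{ee}\,v_\ell^\top\Sigma v_\ell.$$
It follows that $\|\rho(z)\|_2^2\le\lambda B$ and $\|\rho(z)\|_\infty^2\le B$, so $\|z\|_*\le1$. Therefore
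$$\sqrt B\sum_\ell(v_\ell^\top\Sigma v_\ell)^{1/2}\le\sqrt{gB}\,\omega=\langle z,v\rangle\le1.$$

Next, $x^4\le e^{x^2}$ and (5) give $\mathbb E\rho(W)_e^{4g}\le\mathbb E\exp(\sum_\ell W_{\ell e}^2)\le3^g$. Thus
$$\mathbb E\|W\|_*\le\mathbb E\Big(\frac1N\sum_e\rho(W)_e^{4g}\Big)^{1/(4g)}\le3^{1/4}.$$
By Lemma A.2, $\mathbb E\Phi(\Omega)\le4$. Lemma A.1 gives a set $I^0$ with $\Phi(I^0)\le4q^2\le\tau$ and $\mathbb Eq^{|\Omega\setminus I^0|}\le4$. So (i) holds for all $F\subseteq I^0$.

**Step 2: the quantities in the induction.** We will choose sets $I_1,\dots,I_g\subseteq[B]$, with $I_j$ depending only on the first $j$ groups. If $D=N$, the sums in (ii) are empty; we then take every $I_j=[B]$ and go to Step 4. Assume now that $D<N$, so that $\lambda B\le D$.

Given $I_1,\dots,I_j$, call a pair $(F,J)$ *$j$-admissible* if

- $(\ell,b)\in F$ and $\ell\le j$ imply $b\in I_\ell$;
- $|J|\le3D$;
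- $\sum_{e\notin J}\prod_{\ell\le j}(1+S_{\ell e}(F)^2)^2\le\Gamma^4N$.

These conditions involve only the data in the first $j$ groups. Every $j$-admissible pair is $(j-1)$-admissible, and $(\emptyset,\emptyset)$ is always admissible. For $a\in\mathcal A$ and nonempty $U\subseteq[g]$, define
$$\psi_j(a,U)=\mathbb E_W\max_{(F,J)\ j\text{-admissible}}\Big|\sum_{e\notin J}a_e\prod_{\ell\in U,\,\ell\le j}S_{\ell e}(F)\prod_{\ell\in U,\,\ell>j}W_{\ell e}\Big|.$$
Let $\Psi_j$ be the average of $\psi_j(a,U)$ over all pairs $(a,U)$. There are at most $g2^g$ of them.

To bound $\Psi_0$, put $\xi=\prod_{\ell\in U}W_\ell$. We have $\|a\|_2^2\le N$, so $\mathbb E\|a\xi\|_2^2\le N$. Conditioning on all but one factor of $\xi$ and using $\Sigma\preceq\lambda\,\mathrm{Id}$ gives $\mathbb E\langle a,\xi\rangle^2\le\lambda N$. Deleting the edges in $J$ changes $\langle a,\xi\rangle$ by at most $\sqrt{3D}\,\|a\xi\|_2$. Hence
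$$\Psi_0\le\sqrt{\lambda N}+\sqrt{3DN}\le3R.$$

**Step 3: the choice of $I_j$.** Condition on the first $j-1$ groups. For $j\in U$ and a $(j-1)$-admissible pair $(F,J)$, put
$$v(F,J)=1_{J^c}\;a\prod_{\ell\in U,\,\ell<j}S_\ell(F)\prod_{\ell\in U,\,\ell>j}W_\ell.$$
This family of vectors is independent of group $j$. By Hölder's inequality, admissibility and (5),
$$\mathbb E_W\max_{F,J}\|v(F,J)\|_2\le\Gamma N^{1/4}\;\mathbb E_W\Big\|a\prod_{\ell\in U,\,\ell>j}W_\ell\Big\|_4\le\Gamma\sqrt N.\tag{9}$$
For $I\subseteq[B]$, define
$$\varphi_{a,U}(I)=\mathbb E_W\max_{(F,J)\ (j-1)\text{-admissible}}B^{-1/2}\sum_{b\in I}|\langle Z_{jb},v(F,J)\rangle|.$$
Set $\varphi_{a,U}=0$ when $j\notin U$. Let $\Phi_j$ be the average of the functions $\varphi_{a,U}$. Conditionally on the earlier groups, it satisfies the hypotheses of Lemma A.1.

Whichever $I_j$ is chosen, we have $\psi_j(a,U)\le\varphi_{a,U}(I_j)$ if $j\in U$, and $\psi_j(a,U)\le\psi_{j-1}(a,U)$ otherwise. Thus
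$$\Psi_j\le\Psi_{j-1}+\Phi_j(I_j).$$

For $j\in U$, apply Lemma A.2 to group $j$, conditionally on $(W_\ell)_{\ell>j}$. The signed sum $B^{-1/2}\sum_b\zeta_bZ_{jb}$ has the law of $W_j$. Together with (9), this gives
$$\mathbb E\varphi_{a,U}([B])\le\sqrt{\lambda B}\,\Gamma\sqrt N+2\psi_{j-1}(a,U),$$
where the expectation is over group $j$. Hence $\mathbb E\Phi_j([B])\le\Gamma R+2\Psi_{j-1}$.

Choose $I_j$ by Lemma A.1. Then $q^{B-|I_j|}$ has conditional expectation at most 4, and
$$\Psi_j+\Gamma R\le3q^2(\Psi_{j-1}+\Gamma R).$$
After $g$ steps, $\Psi_g\le2(3q^2)^g\Gamma R$. Since $2g\le2^g$, every pair $(a,U)$ satisfies
$$\psi_g(a,U)\le g2^g\Psi_g\le(36q^2\tau)^gR=\tau^{2g}R.\tag{10}$$
No factor of $W$ remains in $\psi_g$, so (10) bounds the sum in (ii) for every $g$-admissible pair.

**Step 4: conclusion.** Let $I=\{(\ell,b)\in I^0:b\in I_\ell\}$. If $F\subseteq I$, then (i) holds. By (8), every pair $(F,J)$ in (ii) is then $g$-admissible, which proves (ii).

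Successive conditioning gives $\mathbb Eq^{\sum_j(B-|I_j|)}\le4^g$. By Markov's inequality,
$$\mathbb P\big(|\Omega\setminus I|>gB/8\big)\le(4+4^g)\,q^{-gB/16}\le q^{-gB/32}.$$
The last step uses $4+4^g\le q^{3g}$ and $B\ge96$. ∎

### A.3 Proofs of Theorem 2.2(a) and Theorem 2.1(a)

We have $g\le4s$ and $\log q\ge\frac1{128}\log(1+t/M)$. Hence $gB\lesssim s+m_0$, and the test is defined when $m\ge C(s+m_0)$. Also $q^{-gB/32}\le\delta^2\le\delta/2$.

**Type I error.** Under $H_0$, $Y=S$. The set given by Proposition A.4 with $\mathcal A=\{\mathbf 1\}$ is quiet. The Type I error is therefore at most $\delta/2$.

**Type II error.** Fix $\mu,\nu$, and let $\bar\theta$ be $\theta$ with the coordinates in $\operatorname{top}(\theta)$ set to zero. Let $\mathcal A$ consist of the nonzero vectors among $\mathbf 1,\bar\theta,\dots,\bar\theta^{k-1}$, each rescaled so that $\|a\|_4^4=N$. Suppose that the event of Proposition A.4 occurs and that the test accepts. It suffices to show that $\|P-Q\|_r<\varepsilon$.

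Let $F$ be the intersection of the set from the proposition and a quiet set of size at least $\frac78gB$. Write $Y=Y(F)$ and $S=S(F)$. The numbers $\alpha_\ell$ in (4) have average at least $3/4$. So $\rho(Y-S)\ge\frac34|\theta|$ coordinatewise, while $\|Y-S\|_*\le2\tau$. This gives
$$\theta\in3\tau\mathcal K.\tag{11}$$
By (6), each of $\mathbf 1,\bar\theta,\dots,\bar\theta^{k-1}$ has $\ell_4$ norm at most $(9\tau)^gN^{1/4}$.

At least $g/2=k$ groups have $\alpha_\ell\ge1/2$. For $j\in\{2,k\}$, choose a set $U$ of $j$ such groups. Put
$$J_0=\operatorname{top}(\rho(Y)),\qquad J=J_0\cup\operatorname{top}(\rho(S))\cup\operatorname{top}(\theta).$$
By (8), $\|1_{J_0^c}\prod_{\ell\in U}Y_\ell\|_2\le\Gamma\sqrt N$. Since $|J\setminus J_0|\le2D$, the Cauchy–Schwarz inequality and (2) give
$$\Big|\sum_{e\notin J}\prod_{\ell\in U}Y_{\ell e}\Big|\le\tau^{2g}R+2\Gamma R.$$

Expand the product using (4). The term with no factor $S_\ell$ is at least $2^{-k}\sum_{e\notin J}\theta_e^j$, because $j$ is even. There are fewer than $2^k$ other terms. Since $\theta=\bar\theta$ outside $J$, Proposition A.4(ii) bounds each of them in absolute value by $(9\tau)^g\tau^{2g}R$. Using $\tau\ge144$, we obtain
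$$\sum_{e\notin J}\theta_e^j\le3(18\tau)^g\tau^{2g}R\le\tfrac12\tau^{4g}R,\qquad j\in\{2,k\}.$$

Now $|x|^s\le x^2+x^k$ and $g\le4s$, so $\|\theta1_{J^c}\|_s\le\tau^{16}R^{1/s}$. The coordinates in $J$ are controlled by (7) and (11). Together these bounds give
$$\|\theta\|_s^2\lesssim q^{64}\big((ND)^{1/s}+\lambda^{2/s}B\big).$$
Since $BL\ge m/(2g)$,
$$\|\Delta\|_s^2\lesssim\frac{q^{64}}m\big(g(ND)^{1/s}+\lambda^{2/s}gB\big)\lesssim\frac{q^{64}\,V_s(\lambda,t)}m.$$
The last step uses $D\lesssim\min\{\lambda t,N\}$, $gB\lesssim s+t$ and $\lambda^2\le N\min\{\lambda t,N\}$.

Finally, $\log(1+x)\le x/\sqrt{1+x}$ for $x\ge0$. Hence $q^{64}M\lesssim M\sqrt{1+t/M}\le m_0$. By (3),
$$\|P-Q\|_r^2\lesssim\varepsilon^2m_0/m.$$
For $m\ge Cm_0$ with $C$ large enough, this gives $\|P-Q\|_r<\varepsilon$ and proves Theorem 2.2(a).

Theorem 2.1(a) follows, because its hypothesis gives $s+m_0\le s+t+M\le2M$. ∎

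## B PROOFS OF THE LOWER BOUNDS

### B.1 Block Alternatives

Take $d=\lfloor N/\beta\rfloor$ disjoint blocks of $\beta$ edges each, so that $N/2\le d\beta\le N$. For $0<h\le1$ and $\sigma\in\{0,\pm1\}^d$, define a graph distribution $\mu_\sigma$ as follows. Independently for each $i$, all edges of block $i$ are present with probability $(1+h\sigma_i)/2$, and otherwise all are absent. Edges outside the blocks are absent.

The covariance of $\mu_\sigma$ has eigenvalues at most $\beta/4$. When $\beta=1$, $\mu_\sigma$ is an IER model. Let $\Delta_\sigma$ be the difference between the mean vectors of $\mu_\sigma$ and $\mu_0$.

For $1\le w\le d$, form $w$ disjoint classes of $\lfloor d/w\rfloor$ blocks. Draw $\sigma$ by choosing one block uniformly from each class and giving it a uniform sign, independently across classes. All other coordinates of $\sigma$ are zero. Then $\Delta_\sigma$ has $w\beta$ nonzero coordinates, each of magnitude $h/2$.

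Let $\chi^2$ be the chi-squared divergence of $\mathbb E_\sigma\mu_\sigma^{\otimes m}$ from $\mu_0^{\otimes m}$. With $\sigma'$ an independent copy of $\sigma$,
$$1+\chi^2=\mathbb E\prod_i(1+h^2\sigma_i\sigma_i')^m\le\Big(1+\frac{\cosh(mh^2)-1}{\lfloor d/w\rfloor}\Big)^w.$$
Therefore
$$\log(1+\chi^2)\le\min\Big\{wmh^2,\ \frac{2w^2}d\big(\cosh(mh^2)-1\big)\Big\}.\tag{12}$$

Let the second sample have law $\mu_0^{\otimes m}$ under both hypotheses. If all the $\mu_\sigma$ give alternatives in (1), the risk of any test is at least the overlap
$$\sum_x\min\big\{\mu_0^{\otimes m}(x),\ \mathbb E_\sigma\mu_\sigma^{\otimes m}(x)\big\}\ge\max\Big\{\frac1{2(1+\chi^2)},\ 1-\sqrt{\chi^2}\Big\}.\tag{13}$$
The inequality in (13) is standard [17, Section 2.4].

**Lemma B.1.** *There is an absolute constant $c_1>0$ with the following property. Let $1\le\lambda'\le N$, $u\ge1$, $0<\kappa\le1$ and $m\ge\kappa\max\{u,s\}$. Then one can choose $\beta\le\lambda'$, $w$ and $h$ so that*
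$$\log(1+\chi^2)\le\frac{\kappa u}4,\qquad\|\Delta_\sigma\|_r^2\ge\frac{c_1\kappa\, V_r(\lambda',u)}m.$$

*Proof.* The condition on $m$ ensures that $h\le1$ in each choice below.

Suppose first that $r\ge2$. By the discussion following (3), it suffices to attain each of the two terms of $V_s$ in the norm $\|\cdot\|_s$. We have $\|\Delta_\sigma\|_s^2=(w\beta)^{2/s}h^2/4$.

For the second term, take $\beta=\lfloor\lambda'\rfloor$, $w=1$ and $mh^2=\kappa u/4$, and use the first bound in (12).

For the first term, take
$$\beta=\lceil\lambda'e^{-s}\rceil,\qquad w=\Big\lceil\sqrt{d\min\{u,d\}\,e^{-s}}\Big\rceil,\qquad mh^2=\frac{\kappa s}4.$$
Then $\beta\le\lambda'$ and $w\le d$. We also have $d\ge e^s/4$. For $\beta=1$ this follows from $e^s\le3N$, and for $\beta>1$ it follows from $\beta\le2Ne^{-s}$. The square root defining $w$ is thus at least $1/2$, so $w^2\le4due^{-s}$.

The power series of $\cosh$ gives
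$$\cosh(\kappa s/4)-1\le(\kappa/4)^2(\cosh s-1)\le\kappa^2e^s/32.$$
So the second bound in (12) is at most $\kappa u/4$. Moreover,
$$(w\beta)^2\ge e^{-s}\,d\beta\,\min\{u\beta,d\beta\}\ge e^{-3s}N\min\{\lambda'u,N\}.$$
Raising this to the power $1/s$ gives the required separation.

Now suppose that $r<2$. Take $\beta=\lfloor\lambda'\rfloor$, $w=d$ and $mh^2=\frac\kappa4\max\{\sqrt{u/d},\,u/d\}$. If $u>d$, use the first bound in (12). If $u\le d$, use the second, with $\cosh x-1\le x^2$ for $0\le x\le1$. In both cases $\log(1+\chi^2)\le\kappa u/4$. Finally,
$$\|\Delta_\sigma\|_r^2\gtrsim N^{2/r}h^2\gtrsim\frac\kappa mN^{2/r-1}\big(\sqrt{N\lambda'u}+\lambda'u\big)\gtrsim\frac{\kappa\, V_r(\lambda',u)}m.\qquad∎$$

### B.2 Proof of Theorem 2.1(b)

Suppose $\max\{s,t\}\le m\le c_1M$. Apply Lemma B.1 with $\lambda'=\lambda$, $u=t$ and $\kappa=1$. The resulting distributions lie in $\mathcal G(\lambda)$, and the separation is at least $\varepsilon$. By (13), every test has risk at least $e^{-t/4}/2>\delta$.

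When $M\ge C(s+t)$, this applies to $m=\lfloor c_1M\rfloor$. The minimax risk is nonincreasing in $m$, so the conclusion also holds for every smaller $m$. If $\lambda=1$, then $\beta=1$ and only IER models are used. ∎

### B.3 Proof of Theorem 2.2(b)

Put $m=m^*+\lceil s\rceil$. Then $m\lesssim_rm^*$, and some test with $m$ graphs per sample has risk at most $\delta$. If $m\ge t$, Section B.2 shows that $m>c_1M$. Hence $m\gtrsim M+t\ge m_0$.

Suppose $m<t$. We place a more strongly dependent model inside a mixture component of small weight. Set
$$p=e^{-t/(4m)},\qquad\lambda'=\min\{N,\lambda/p\},$$
and apply Lemma B.1 with $u=m$ and $\kappa=1$. For each $\sigma$, including $\sigma=0$, let $P_\sigma$ be the edge-probability matrix of $\mu_\sigma$, and define
$$\tilde\mu_\sigma=p\,\mu_\sigma+(1-p)\,\mathrm{IER}(P_\sigma).$$
The two components have the same mean. The covariance of $\tilde\mu_\sigma$ therefore has eigenvalues at most $(p\beta+1)/4\le\lambda$.

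Pointwise, $\tilde\mu_\sigma^{\otimes m}\ge p^m\mu_\sigma^{\otimes m}$. So the overlap in (13) for the new distributions is at least
$$\tfrac12p^me^{-m/4}\ge\tfrac12e^{-t/2}>\delta.$$
Since a test of risk at most $\delta$ exists, the separation of these distributions must be less than $\varepsilon$. Thus
$$c_1V_r(\lambda',m)/m<\varepsilon^2.\tag{14}$$
We have $V_r(N,m)/m\ge N^{2/r}\ge n^{4/r}/9$. For $c$ small enough, the assumption $\varepsilon\le cn^{2/r}$ therefore excludes $\lambda'=N$. So $\lambda'=\lambda e^{t/(4m)}$.

Let $r'=\max\{r,2\}$. For all $1\le\lambda\le N$ and $u\ge1$,
$$\frac{V_r(\lambda,u)}u\asymp_rN^{2/r}\Big[(\lambda/N)^{1/r'}u^{1/r'-1}+(\lambda/N)^{2/r'}\Big].$$
The minimum in the definition of $V_r$ can be dropped here, because the second term dominates when $\lambda u>N$. Since $m<t$, it follows that
$$\frac{V_r(\lambda',m)}m\gtrsim_re^{t/(4r'm)}\,\frac{V_r(\lambda,t)}t.$$
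With (14), this gives $e^{t/(4r'm)}\lesssim_rt/M$. Hence $t/m\lesssim_r\log(1+t/M)$, that is, $m\gtrsim_rm_0$. The final assertion of the theorem follows from part (a) and $m^*\ge1$. ∎

## C PROOFS OF THE COROLLARIES

*Proof of Corollary 3.1.* Put $M_1=V_r(\lambda,1)/\varepsilon^2\asymp_r(n^2\lambda)^{1/r}/\varepsilon^2$.

For (a), note that $M\le tM_1$. Bernoulli's inequality then gives
$$m_0\le\frac t{\log(1+1/M_1)}\le\frac{tm}{\log(1+m/M_1)}.$$
Take $t=c\log(1+m/M_1)$ with $c$ small. Then $t\to\infty$, and Theorem 2.2(a) bounds the risk by $e^{-t}$.

For (b), apply Lemma B.1 with $\lambda'=\lambda$, $u=1$ and $\kappa=m/(c_1M_1)\to0$. The separation is at least $\varepsilon$, and $\chi^2\to0$. The claim follows from (13). ∎

*Proof of Corollary 3.2.* In a latent-variable model, edges without a common vertex are independent. Each row of the covariance matrix thus has at most $2n-3$ nonzero entries, each of magnitude at most $1/4$. So the model lies in $\mathcal G(n)$, and Theorem 2.1(a) gives the upper bound.

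For the lower bound, orient the complete graph so that every vertex has out-degree at least $\lambda'=\lfloor(n-1)/2\rfloor$. For $\beta\le\lambda'$, divide the outgoing edges of each vertex into as many blocks of size $\beta$ as possible. The number $d$ of blocks satisfies $N/2\le d\beta\le N$, and $d=N$ when $\beta=1$. These are the only properties of $d$ used in Lemma B.1.

With these blocks, $\mu_\sigma$ is a latent-variable model, in which $\xi_i$ records which blocks leaving vertex $i$ are present. The argument of Section B.2 gives a lower bound of order $V_r(\lambda',t)/\varepsilon^2\asymp V_r(n,t)/\varepsilon^2$. ∎
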